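# The Worst-Case Size of Linear Reformulations of Transportation Constraints with Interval Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider transportation constraints in which each of $m$ supply nodes can serve an interval of $n$ ordered demand nodes. Çezik and Günlük replaced such constraints by $O(n^2)$ inequalities, and by $O(n)$ inequalities when no interval lies strictly inside another. We determine, up to a constant factor, the worst-case size of an exact linear reformulation when auxiliary variables are allowed. If the intervals are strictly nested at most $d$ deep, where $d\le n$, this size is $\Theta(n+m\,\alpha(\lceil m/n\rceil,d))$, where $\alpha$ is an inverse Ackermann function. The upper bound counts variables, constraints and non-zeros. The lower bound counts only inequalities and holds for arbitrary extended formulations. In particular, reformulations of size $O(m+n)$ do not always exist. We apply the result to shift scheduling with extraordinary overlap.

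## 1 Introduction

Many planning models link two consecutive stages by a transportation problem that has no cost of its own. Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,n\}$, and let $R(i)\subseteq J$ be the set of demand nodes that supply node $i\in I$ can serve. Çezik and Günlük [6] study the model

$$\textbf{(LP)}\qquad \text{Min}\quad c^1x+c^2y+c^3w$$

subject to $[x,y,w]\in P$ and

$$\sum_{j\in R(i)}v_{ij}=x_i\ \ (i\in I),\qquad \sum_{i:\,j\in R(i)}v_{ij}=y_j\ \ (j\in J),\qquad v\ge 0. \tag{1}$$

Here $P$ holds the constraints specific to the application. In shift scheduling, $x_i$ counts the workers on shift $i$, $y_j$ counts the breaks taken in period $j$, and $R(i)$ is the break window of shift $i$.

When every $R(i)$ is an interval, they show that (1) can be replaced by a quadratic number of constraints on $x$ and $y$ [6, Lemma 2 and Corollary 3]. A linear number suffices if no interval lies strictly inside another [6, Lemma 4 and Corollary 5]. We ask how small an exact replacement for (1) can be if it may use any auxiliary variables, and we give upper and lower bounds of the same order.

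The rest of this section states the result and compares it with earlier work. Section 2 constructs the reformulation. Section 3 proves the lower bound, which is the main contribution. Section 4 gives applications.

### 1.1 Preliminaries

We write $[a,b]=\{a,a+1,\dots,b\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. Except in Section 4.2, we make the following assumption from [6].

**Assumption 1 (A1):** *Every $R(i)$ is a non-empty interval $[a_i,b_i]$ of $J$, called a window.*

Different supply nodes may have equal windows. The *depth* of an instance is the largest $d$ for which there are $i_1,\dots,i_d\in I$ with

$$a_{i_1}<a_{i_2}<\dots<a_{i_d}\qquad\text{and}\qquad b_{i_1}>b_{i_2}>\dots>b_{i_d}.$$

The depth is at most $n$. Depth 1 is Assumption A2 of [6], known in shift scheduling as the absence of *extraordinary overlap*.

Let $C$ be the set of all $[x,y]$ for which (1) has a solution $v$. It is the cone generated by the points $p^{ij}$, $j\in R(i)$, where $p^{ij}$ has $x_i=y_j=1$ and all other coordinates zero. For each $S\subseteq J$, the inequality

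$$\sum_{j\in S}y_j-\sum_{i:\,R(i)\subseteq S}x_i\ \ge\ 0 \tag{2}$$

holds at every $p^{ij}$, and hence on $C$.

A *formulation* of $C$ is a finite system of linear equations and inequalities in $x$, $y$ and any further real variables, whose solution set projects onto $C$. Bounds on variables count as inequalities. Any formulation of $C$ can replace (1) in **(LP)**, whatever $P$ is.

### 1.2 The Main Result

Define Ackermann's functions on the non-negative integers by

$$A_0(k)=2k,\qquad A_t(0)=1,\qquad A_t(k)=A_{t-1}(A_t(k-1))\quad (t,k\ge1).$$

Then $A_1(k)=2^k$, and $A_t(1)=2$ and $A_t(2)=4$ for all $t$. Induction on $t$ gives, for $t\ge1$ and $k\ge0$,

$$A_t(k+1)\ge 2A_t(k),\qquad A_t(k)\ge 2^k\ge 2k,\qquad A_t(3)\ge 2^{t+2}. \tag{3}$$

For the last inequality, use $A_t(3)=A_{t-1}(4)$. We use the following version of Tarjan's inverse function [11]:

$$\alpha(\kappa,d)=\min\{t\ge1:\ A_t(4\kappa)\ge d\}.$$

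**Theorem 1** *Let $m,n\ge1$ and $1\le d\le n$, and put $\kappa=\lceil m/n\rceil$ and $\alpha=\alpha(\kappa,d)$. Consider the instances with $m$ supply nodes and $n$ demand nodes that satisfy A1 and have depth at most $d$.*

*(i) For every such instance, $C$ has a network flow formulation with $O(n+m\alpha)$ variables, constraints and non-zeros. The implied constant is absolute, and every integer point of $C$ extends to an integer solution.*

*(ii) For some such instance, every formulation of $C$ has at least $(n+m\alpha)/8$ inequalities.*

Taking $d=n$ covers all instances that satisfy A1. For $m=n$ the worst-case size is thus $\Theta(n\,\alpha(1,n))$, which is superlinear. On the other hand, the size is linear for every fixed depth, and $\alpha\le2$ whenever $d\le 65536$.

### 1.3 Relationship to Implicit Formulations and Partial Sums

The linear description for depth 1 goes back to Bechtold and Jacobs [5]. For greater depth, Rekik, Cordeau and Soumis [10] use Benders decomposition, and Addou and Soumis [1] add a minimal set of constraints to the model of [5].

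Without auxiliary variables, the quadratic bound of [6] cannot be lowered, even at depth 2. To see this, take all windows $[j,j+1]$ and all windows $[1,j]$. The bipartite graph of the pairs $(i,j)$ with $j\in R(i)$ is connected, so $\dim C=m+n-1$. For $S=[a,b]$ with $1<a<b<n$, the pairs at which (2) is tight form a spanning subgraph with exactly two components. Each such $S$ therefore gives a different facet. In this example (1) is also of quadratic size, whereas Theorem 1(i) gives size $O(n)$.

Our upper bound uses known schemes for writing intervals, or paths in a tree, as unions of a few precomputed pieces. These are due to Yao [13], Alon and Schieber [2] and Chazelle [7]. For $d=n$, Theorem 1(i) is a translation of these schemes into flows, in the manner of the folklore use of segment trees in flow networks. What Section 2 adds is the dependence on the depth.

Chazelle and Rosenberg [8] proved an inverse Ackermann lower bound for computing a given list of interval sums in a semigroup. That model covers flow networks like those of Section 2, which build windows by taking unions. It does not cover general linear programs, which can subtract, and with subtraction $m$ interval sums take only $O(m+n)$ operations. Theorem 1(ii) places no restriction on the formulation.

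The proof starts from the factorization theorem of Yannakakis [12]. Aprile et al. [3] studied the same kind of slack matrix for stable set polytopes of bipartite graphs. They used rectangle covers to obtain an $\Omega(n\log n)$ bound for incidence graphs of projective planes, which do not satisfy A1. We use a rank argument instead. We know of no earlier superlinear lower bound for arbitrary formulations under A1.

## 2 A Small Reformulation

In this section we prove Theorem 1(i) by routing the flow through shared intermediate nodes.

### 2.1 Network Formulations

A *network* is an acyclic directed graph that contains the elements of $J$ as nodes with no outgoing arcs. The *range* of a node is the set of elements of $J$ reachable from it. A network *realizes* the instance if it also contains each $i\in I$ as a node with no incoming arcs and with range $R(i)$.

Give each arc $e$ a variable $f_e$, and let $\delta^+(q)$ and $\delta^-(q)$ be the sets of arcs leaving and entering node $q$. Consider the system

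$$\begin{aligned} f(\delta^+(i))&=x_i &&(i\in I),\\ f(\delta^-(j))&=y_j &&(j\in J),\\ f(\delta^+(q))&=f(\delta^-(q)) &&(q\notin I\cup J),\\ f&\ge0. \end{aligned}\tag{4}$$

**Lemma 2** *If the network realizes the instance, then (4) is a formulation of $C$, and every integer point of $C$ extends to an integer solution of (4).*

**Proof.** A solution of (4) decomposes into flows on paths from $I$ to $J$. A path from $i$ ends in $R(i)$, so the decomposition gives a solution of (1). Conversely, given a solution of (1), send $v_{ij}$ units along any path from $i$ to $j$. If $[x,y]\in C$ is integer, then $v$ can be chosen integer, because the matrix of (1) is totally unimodular. ∎

After isolated intermediate nodes are deleted, (4) has $O(m+n+\text{number of arcs})$ variables, constraints and non-zeros. It therefore suffices to count arcs.

### 2.2 Paths in a Forest

The next lemma is a form of the tree schemes in [2, 7]. We include a proof because we need the bound in terms of the height. An *upward path* in a rooted forest goes from a vertex to one of its ancestors, possibly itself.

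**Lemma 3** *Let $t\ge1$ and $k\ge0$. Let $F$ be a rooted forest with $N$ vertices whose upward paths have at most $A_t(k)$ vertices, and let each vertex be labeled by a node of a network. One can add new nodes, and at most $4tkN$ arcs leaving them, so that for every upward path the union of the ranges of its labels is the union of the ranges of at most $2t+1$ nodes.*

**Proof.** Say that a set of nodes *represents* a path if the two unions agree. We use induction on $t$ and then on $k$. For $k=0$, every path is a single vertex and is represented by its label.

Let $k\ge1$ and $L=A_t(k-1)$. Group the vertices by their distance from the root modulo $L$, and *select* a class with at most $N/L$ vertices. Delete the edges between selected vertices and their children. In the resulting forest $F'$, upward paths have at most $L$ vertices. By induction, $4t(k-1)N$ arcs suffice for these paths.

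We add two more families of nodes.

- For each vertex $v$, a node $\mathrm{top}(v)$ represents the path from $v$ to its root in $F'$.
- For each selected $v$, one node represents each of the at most $L$ upward paths of $F'$ that start at $v$.

Each of these nodes needs at most two arcs, one to a label and one to the node for a path that is one vertex shorter. This costs at most $4N$ arcs.

Now take an upward path of $F$ that is not a path of $F'$. The deleted edges split it into a first piece, some middle pieces and a last piece. The first piece is represented by a node of the first family, and the last piece by a node of the second. Each middle piece starts at a selected vertex $v$ and is represented by $\mathrm{top}(v)$.

If $t=1$, the path has at most $2L$ vertices and hence at most two selected vertices. There is then at most one middle piece, so three nodes suffice.

If $t\ge2$, form the forest $F''$ on the selected vertices in which the parent of $v$ is its nearest selected proper ancestor. Label $v$ by $\mathrm{top}(v)$. The middle pieces correspond to an upward path of $F''$, and such paths have at most $A_t(k)=A_{t-1}(L)$ vertices. By induction, after adding at most $4(t-1)L\cdot N/L$ arcs, the middle pieces together are represented by at most $2t-1$ nodes.

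In both cases the number of arcs is at most $4t(k-1)N+4N+4(t-1)N=4tkN$. ∎

### 2.3 Windows of Depth at Most $d$

We next show that the depth bounds the height of the forest that is needed.

**Lemma 4** *Under A1 with depth at most $d$, there are partitions $\mathcal P_0,\dots,\mathcal P_d$ of $J$ into intervals, called blocks, with the following properties. The partition $\mathcal P_0$ consists of singletons, each partition refines the next, and every window is the union of at most three prefixes or suffixes of blocks.*

**Proof.** Let $K_0=\{\frac12,\frac32,\dots,n+\frac12\}$, and call its elements *cuts*. Window $i$ *meets* a cut $c$ if $a_i-\frac12\le c\le b_i+\frac12$. Put $W_1=I$. For $\ell=1,\dots,d$, let $K_\ell$ be an inclusion-minimal subset of $K_{\ell-1}$ such that every window in $W_\ell$ meets a cut of $K_\ell$. Let $W_{\ell+1}$ consist of the windows in $W_\ell$ that meet at least three cuts of $K_\ell$. Let $\mathcal P_\ell$ be the partition of $J$ defined by $K_\ell$.

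Suppose $i\in W_{\ell+1}$ meets the cuts $c_1<c_2<c_3$ of $K_\ell$. By minimality, some $i'\in W_\ell$ meets $c_2$ and no other cut of $K_\ell$. Then $a_i<a_{i'}$ and $b_i>b_{i'}$. By induction, every window in $W_\ell$ is the outermost of $\ell$ strictly nested windows. Hence $W_{d+1}=\emptyset$.

Every window therefore meets exactly one or two cuts of some $K_\ell$. These cuts divide it into at most three pieces. Each piece lies in a block of $\mathcal P_\ell$ and is adjacent to a cut of $K_\ell$, so it is a prefix or a suffix of that block. ∎

**Proof of Theorem 1(i).** First split $J$ before every $a_i$ and after every $b_i$. This gives $n'\le\min\{n,2m+1\}$ intervals. Create a node for each of them, with arcs to its elements, using $n$ arcs in all. From now on we treat these $n'$ nodes as the demand nodes. The depth is unchanged. Moreover $\kappa n'\le3m$, because $\kappa n\le2m$ if $m\ge n$, and $\kappa=1$ otherwise.

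Apply Lemma 4. The distinct blocks, ordered by inclusion, form a forest with fewer than $2n'$ vertices, whose leaves are the singletons. Create a node for each other block, with arcs to its children.

Label each non-root block by a node whose range is the union of its siblings to the right. This range may be empty. A label needs at most two arcs, one to the next sibling and one to that sibling's label.

The suffix of a block $B$ that starts at $a$ consists of $a$ and the ranges of the labels on the path from $\{a\}$ up to, but not including, $B$. Once the roots are deleted, upward paths have at most $d\le A_\alpha(4\kappa)$ vertices. Lemma 3 with $t=\alpha$ and $k=4\kappa$ adds at most $32\alpha\kappa n'$ arcs, after which every suffix is the union of at most $2\alpha+2$ ranges. Prefixes are treated symmetrically.

Finally, give each $i\in I$ at most $3(2\alpha+2)$ arcs, to nodes whose ranges have union $R(i)$. The network realizes the instance and has at most

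$$n+10n'+64\alpha\kappa n'+(6\alpha+6)m=O(n+m\alpha)$$

arcs. Lemma 2 completes the proof. ∎

## 3 A Lower Bound for All Formulations

We first define a combinatorial certificate that forces every formulation to be large. We then construct instances that have large certificates.

### 3.1 Factoring the Slacks

The following is the easy direction of Yannakakis' theorem [12], stated for cones.

**Lemma 5** *Suppose $C$ has a formulation with $r$ inequalities. Then $r\ge\dim C$. Furthermore, there are vectors $g(S)\in\mathbb R^r_+$ for $S\subseteq J$ and $u(i,j)\in\mathbb R^r_+$ for $j\in R(i)$ such that*

$$\sum_{\tau=1}^r g_\tau(S)\,u_\tau(i,j)=\mathbf 1[j\in S]-\mathbf 1[R(i)\subseteq S]. \tag{5}$$

**Proof.** Let $Q$ be the solution set of the formulation. A linear function that is non-negative on $C$ has minimum 0 over $Q$, since $0\in C$. By linear programming duality, it agrees on $Q$ with a non-negative combination of the $r$ slacks.

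Applied to the coordinates of $[x,y]$, this shows that $C$ is a linear image of a subset of $\mathbb R^r$, so $r\ge\dim C$. Applied to the left side of (2), it gives the multipliers $g(S)$. Take $u(i,j)$ to be the slack vector of any point of $Q$ that projects to $p^{ij}$. ∎

All terms of the sum in (5) are non-negative. Therefore

$$g_\tau(S)>0\ \text{ and }\ u_\tau(i,j)>0\quad\Longrightarrow\quad j\in S\ \text{ and }\ R(i)\not\subseteq S. \tag{6}$$

### 3.2 Admissible Sets of Marks

A *mark* is a tuple $\omega=(i,j,l,h,e)$ with $i\in I$ and $j,l,h,e\in J$ such that

$$l\le a_i\le h<j\le b_i\le e.$$

We denote its entries by $i_\omega,j_\omega,l_\omega,h_\omega,e_\omega$, and write $[a_\omega,b_\omega]=R(i_\omega)$. An interval *crosses* $\omega$ if it contains $\{l_\omega-1,l_\omega\}$ or $\{h_\omega,h_\omega+1\}$.

A set $\Omega$ of marks is *admissible* if the following hold for all $\omega,\omega'\in\Omega$.

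**(M1)** The index $i_\omega$ is the only $i\in I$ with $a_i\in[l_\omega,h_\omega]$ and $b_i\in[j_\omega,e_\omega]$. Distinct marks with the same $i$ have different $j$.

**(M2)** If $j_{\omega'}<j_\omega\le b_{\omega'}\le e_\omega$, then $[a_{\omega'},j_{\omega'}]$ does not cross $\omega$.

**(M3)** If a window $R(i)$ crosses both $\omega$ and $\omega'$, and $b_i<j_\omega<j_{\omega'}$, then $e_\omega<j_{\omega'}$.

**Lemma 6** *Under A1, if $\Omega$ is admissible, then every formulation of $C$ has at least $|\Omega|/2$ inequalities.*

**Proof.** Take a formulation with $r$ inequalities and the vectors of Lemma 5. We will write a non-singular $\Omega\times\Omega$ matrix as a sum of $2r$ matrices of rank at most one.

For $\omega\in\Omega$, put

$$u(\omega)=u(i_\omega,j_\omega),\qquad S^-_\omega=[l_\omega,e_\omega],\qquad S^+_\omega=[h_\omega+1,e_\omega].$$

Call $\tau$ *active* for $\omega$ if $u_\tau(\omega')>0$ for some $\omega'\in\Omega$ with $j_{\omega'}\ge j_\omega$. Define

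$$\gamma_\tau(\omega)=\begin{cases}g_\tau(S^+_\omega)-g_\tau(S^-_\omega)&\text{if $\tau$ is active for $\omega$,}\\ 0&\text{otherwise.}\end{cases}$$

Suppose that $\gamma_\tau(\omega)\ne0$ and $u_\tau(\omega')>0$. Then $g_\tau(S)>0$ for some $S\in\{S^-_\omega,S^+_\omega\}$. By (6), $j_{\omega'}\in S$ and $[a_{\omega'},b_{\omega'}]\not\subseteq S$. If also $b_{\omega'}\le e_\omega$, this forces $a_{\omega'}<\min S\le j_{\omega'}$. We have shown that

$$\gamma_\tau(\omega)\,u_\tau(\omega')\ne0\quad\Longrightarrow\quad\begin{cases}j_{\omega'}\le e_\omega,\ \text{ and}\\ [a_{\omega'},j_{\omega'}]\text{ crosses }\omega\ \text{ if }b_{\omega'}\le e_\omega.\end{cases}\tag{7}$$

Define matrices with rows $\omega$ and columns $\omega'$ by

$$Z_\tau(\omega,\omega')=\gamma_\tau(\omega)\,u_\tau(\omega'),\qquad E_\tau(\omega,\omega')=Z_\tau(\omega,\omega')\,\mathbf 1[b_{\omega'}<j_\omega],$$

and let $D=\sum_{\tau=1}^r(Z_\tau-E_\tau)$. Each $Z_\tau$ has rank at most one.

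*Each $E_\tau$ has rank at most one.* Two rows of $E_\tau$ with the same $j_\omega$ are multiples of a common vector. So it is enough to rule out two non-zero rows $\omega_1,\omega_2$ with $j_{\omega_1}<j_{\omega_2}$.

Suppose such rows exist. Then $\gamma_\tau(\omega_1)$ and $\gamma_\tau(\omega_2)$ are non-zero, and some $\omega_0\in\Omega$ has $u_\tau(\omega_0)>0$ and $b_{\omega_0}<j_{\omega_1}$. In particular, $b_{\omega_0}$ is less than both $e_{\omega_1}$ and $e_{\omega_2}$. By (7), the window of $\omega_0$ crosses both $\omega_1$ and $\omega_2$, so (M3) gives $e_{\omega_1}<j_{\omega_2}$.

However, $\tau$ is active for $\omega_2$, so some $\omega_3\in\Omega$ has $u_\tau(\omega_3)>0$ and $j_{\omega_3}\ge j_{\omega_2}$. Applying (7) to $\omega_1$ and $\omega_3$ gives $j_{\omega_2}\le j_{\omega_3}\le e_{\omega_1}$, a contradiction.

*The matrix $D$ is non-singular.* We claim that

$$D(\omega,\omega')=\mathbf 1[\,i_{\omega'}=i_\omega\text{ and }j_{\omega'}\ge j_\omega\,]\qquad\text{whenever }b_{\omega'}\le e_\omega. \tag{8}$$

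There are three cases.

1. If $b_{\omega'}<j_\omega$, then $Z_\tau$ and $E_\tau$ agree at this entry, and $j_{\omega'}<j_\omega$. Both sides of (8) are zero.

2. If $j_{\omega'}<j_\omega\le b_{\omega'}$, then (M2) and (7) give $Z_\tau(\omega,\omega')=0$ for all $\tau$. Again both sides are zero.

3. If $j_{\omega'}\ge j_\omega$, then $E_\tau(\omega,\omega')=0$ for all $\tau$, and every $\tau$ with $u_\tau(\omega')>0$ is active for $\omega$. Also, $j_{\omega'}$ lies in both $S^-_\omega$ and $S^+_\omega$. By (5),
$$\begin{aligned}D(\omega,\omega')&=\sum_\tau\big(g_\tau(S^+_\omega)-g_\tau(S^-_\omega)\big)u_\tau(\omega')\\&=\mathbf 1[R(i_{\omega'})\subseteq S^-_\omega]-\mathbf 1[R(i_{\omega'})\subseteq S^+_\omega]\ =\ \mathbf 1[l_\omega\le a_{\omega'}\le h_\omega].\end{aligned}$$
Since $b_{\omega'}\in[j_\omega,e_\omega]$, this equals $\mathbf 1[i_{\omega'}=i_\omega]$ by (M1).

Order the marks lexicographically by $(b_\omega,i_\omega,j_\omega)$. These triples are distinct by (M1). If $\omega'$ equals or precedes $\omega$, then $b_{\omega'}\le b_\omega\le e_\omega$, so (8) applies. It shows that $D$ is upper triangular with ones on the diagonal. Hence $|\Omega|=\operatorname{rank}D\le2r$. ∎

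Case 3 uses the exact values in (5), and not only the pattern of zeros. This distinguishes Lemma 6 from a rectangle covering bound.

### 3.3 Instances with Many Marks

We now construct instances in which every window carries $t$ marks. The double recursion follows the pattern used by Yao [13], Hart and Sharir [9] and Chazelle and Rosenberg [8]. The task here is to equip it with admissible marks.

Fix an integer $\theta\ge4$. For $t,k\ge0$ we define an instance $H(t,k)$ with a set of marks. Its demand nodes are called *positions*, and some of them are designated as *sockets*. Every window will start at a socket, and exactly $k$ windows will start at each socket. The entry $j$ of a mark will never be a socket. Let $s(t,k)$ be the number of sockets.

The instance $H(0,k)$ has a single position, which is a socket, and $k$ windows equal to that position. It has no marks. For $t\ge1$, the instance $H(t,0)$ has $\theta$ positions, all sockets, and no windows.

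For $t,k\ge1$, put

$$K=s(t,k-1),\qquad G=H(t-1,K).$$

Replace each position $p$ of $G$ by a *segment*, keeping the order.

- If $p$ is not a socket, its segment is $p$ itself.
- If $p$ is a socket, its segment is a copy $L_p$ of $H(t,k-1)$, followed by one new position $j_p$.

The sockets of $H(t,k)$ are those of the copies. Write $\mathrm{first}(p)$ and $\mathrm{last}(p)$ for the ends of the segment of $p$.

The copies keep their windows and marks, which we call *local*. For each socket $p$ of $G$, match the $K$ windows of $G$ that start at $p$ with the $K$ sockets of $L_p$, in any way. A window $[p,b]$ of $G$ becomes the *global* window that runs from its matched socket to $\mathrm{last}(b)$. A global window $i$ starting in $L_p$ receives two kinds of marks.

- Each of its marks $(i,j,l,h,e)$ in $G$ gives the *inherited* mark $(i,\,j,\,\mathrm{first}(l),\,\mathrm{last}(h),\,\mathrm{last}(e))$.
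- It also receives the *new* mark $(i,j_p,a_i,a_i,e^*)$, where $e^*$ is the last position of $H(t,k)$.

These tuples satisfy the inequalities required of a mark. Each socket starts $k-1$ local windows and one global window, and no mark has a socket as its entry $j$.

**Lemma 7** *Every window of $H(t,k)$ carries exactly $t$ marks, and the set of all marks is admissible.*

**Proof.** We use induction on $t$ and then on $k$. The count is immediate, and there is nothing to check if $t=0$ or $k=0$. For $t,k\ge1$, the construction has three properties.

(a) No global window ends in a copy $L_p$. If it contains a position of $L_p$, it ends at or after $j_p$.

(b) An interval contained in one segment crosses no inherited mark.

(c) If $j_\omega$ lies in $L_p$, then $\omega$ is a local mark of $L_p$.

*Condition (M1).* For a local mark, (a) excludes the global windows, and induction applies to its copy. For an inherited mark, a local window that starts in $[l_\omega,h_\omega]$ also ends there. Among global windows, uniqueness follows from (M1) in $G$. For a new mark, exactly one global window starts at its socket, and the local windows starting there end before $j_p$.

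The inherited marks of a window starting in $L_p$ have $j>j_p$. Hence the values $j$ on each window remain distinct.

*Condition (M2).* Let $j_{\omega'}<j_\omega\le b_{\omega'}\le e_\omega$.

If $\omega$ is local to $L_p$, then $b_{\omega'}\in L_p$. By (a), $\omega'$ is local to $L_p$ as well, and induction applies.

Suppose $\omega$ is inherited. If $\omega'$ is local or new, then $[a_{\omega'},j_{\omega'}]$ lies in one segment, and (b) applies. If $\omega'$ is inherited, contracting the segments would turn a violation of (M2) into a violation in $G$.

Suppose $\omega$ is new, with $j_\omega=j_p$. If $[a_{\omega'},j_{\omega'}]$ crossed $\omega$, it would contain $a_\omega$, so $a_\omega\le j_{\omega'}<j_p$. By (c), $\omega'$ would be local to $L_p$. This contradicts $b_{\omega'}\ge j_p$.

*Condition (M3).* Let $R(i)$ cross $\omega$ and $\omega'$, with $b_i<j_\omega<j_{\omega'}$.

Suppose $i$ is local to $L_p$. By (b), neither mark is inherited. So each is either local to $L_p$ or new with $j=j_p$. Since $j_\omega<j_{\omega'}\le j_p$, the mark $\omega$ is local. If $\omega'$ is also local, induction applies. Otherwise $e_\omega<j_p=j_{\omega'}$.

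Suppose $i$ is global. If one of the two marks were local or new, in the segment of $p$ say, then $R(i)$ would contain a position of $L_p$. By (a) we would have $b_i\ge j_p$, while that mark has $j\le j_p$. This contradicts the hypothesis. So both marks are inherited, and the conclusion follows from (M3) in $G$. ∎

It remains to bound the size of these instances.

**Lemma 8** *The instance $H(t,k)$ has at most $(1+tk/\theta)\,s(t,k)$ positions, and $s(t,k)\le A_{t+1}(2k+\theta)$.*

**Proof.** We have $s(0,k)=1$, and $s(t,0)=\theta$ for $t\ge1$. For $t,k\ge1$,

$$s(t,k)=K\cdot s(t-1,K),\qquad\text{where } K=s(t,k-1).$$

In particular $K\ge\theta\ge4$.

Every position other than a socket was created as some $j_p$, so it is the entry $j$ of at least $\theta$ marks. There are $tk\,s(t,k)$ marks in all, which gives the first bound.

The second bound is clear for $t=0$ or $k=0$. Otherwise, induction and (3) give

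$$s(t,k)\le K\,A_t(2K+\theta)\le K\,A_t(3K)\le A_t(4K)\le A_t(A_t(K)),$$

where the last step uses $4K\le2^K$. Since $K\le A_{t+1}(2k-2+\theta)$ by induction, the right side is at most $A_{t+1}(2k+\theta)$. ∎

### 3.4 Completing the Lower Bound

**Proof of Theorem 1(ii).** Since $n+m\alpha\le4(m+n-1)+m(\alpha-3)$, it suffices to find an instance that requires at least

$$\max\{\,m+n-1,\ m(\alpha-3)/4\,\}$$

inequalities.

The instance with $R(i)=J$ for all $i$ has depth 1 and $\dim C=m+n-1$. By Lemma 5, it works when the first term is the maximum. This includes the cases $\alpha\le4$ and $m\le n/\alpha$. We may therefore assume that $\alpha\ge5$ and $m>n/\alpha$, and look for an instance that requires $m(\alpha-3)/4$ inequalities.

Put

$$t=\alpha-3\ge2,\qquad k=2\kappa,\qquad \theta=tk,\qquad s=s(t,k).$$

By Lemmas 7 and 8, $H(t,k)$ has $2\kappa s$ windows, $2t\kappa s$ marks and at most $2s$ positions. Also $s\le A_{t+1}(4t\kappa)$, because $2k+\theta\le4t\kappa$.

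From (3) we obtain

$$A_{t+2}(4\kappa-1)\ \ge\ 2^{4\kappa-4}\,2^{t+4}\ \ge\ \kappa(5t+4)\ \ge\ 4t\kappa+t+4 .$$

Together with $4\alpha\le2^{t+4}$ and (3), this gives

$$4\alpha s\ \le\ A_{t+1}(4t\kappa+t+4)\ \le\ A_{t+1}\big(A_{t+2}(4\kappa-1)\big)\ =\ A_{\alpha-1}(4\kappa)\ <\ d\ \le\ n. \tag{9}$$

The strict inequality holds by the definition of $\alpha$.

It follows that $2\kappa s\le m$. Indeed, if $m<n$, then $\kappa=1$ and $2s<n/\alpha<m$. If $m\ge n$, then $\kappa\le2m/n$ and $2\kappa s\le4sm/n<m$.

Place $\nu=\lfloor m/(2\kappa s)\rfloor\ge m/(4\kappa s)$ copies of $H(t,k)$ side by side. They use at most $m$ windows and at most $2s\nu\le m/\kappa\le n$ positions. Add unused positions on the right, and windows equal to $\{1\}$, until there are exactly $n$ positions and $m$ windows.

A chain of two or more strictly nested windows lies in one copy and has distinct sockets as left ends. By (9), the depth is therefore at most $s<d$.

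The hypotheses of (M1)–(M3) can only be met by windows and marks from a single copy, so the set of all marks is admissible. It has $2t\kappa s\nu\ge tm/2$ elements. By Lemma 6, every formulation has at least $tm/4=m(\alpha-3)/4$ inequalities. ∎

## 4 Applications

### 4.1 Daily shift scheduling with extraordinary overlap

In the model of [5], shift type $i$ has cost $c_i$, a set $\Pi_i$ of periods on duty, and a break window $R(i)\subseteq\Pi_i$. Period $j$ requires $\rho_j$ workers. Using the network of Section 2, the problem becomes

$$\text{Min}\quad\sum_{i\in I}c_ix_i$$

subject to (4), integrality of $x$ and $y$, and

$$\sum_{i:\,j\in \Pi_i}x_i-y_j\ \ge\ \rho_j\qquad (j\in J).$$

By Theorem 1(i), this model and its linear relaxation have the same feasible $[x,y]$ as the explicit model based on (1) and its relaxation, respectively. The variables $f$ need not be declared integer.

The break assignment takes $O(n+m\alpha)$ non-zeros. The corresponding formulation ISS-IP2 of [6] can have a quadratic number of constraints. For a horizon of at most 65536 periods we have $\alpha\le2$, however the windows overlap.

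### 4.2 Windows made of several intervals

Suppose each $R(i)$ is a union of intervals. Let $M$ be the total number of these intervals and $d$ their depth. Apply the construction of Section 2 with one supply node per interval, and then merge the supply nodes that belong to the same $i$. The result realizes the instance, and Lemma 2 does not use A1. This proves the following.

**Corollary 9** *If the sets $R(i)$ are unions of $M$ intervals in total, and these intervals have depth $d$, then $C$ has a network flow formulation with $O(n+M\alpha(\lceil M/n\rceil,d))$ non-zeros.*

This covers cyclic windows, for which $M\le2m$. It also covers Special Case III of [6], which arises in tour scheduling. There $M\le2m$ and $d\le2$, so the size is $O(m+n)$.

### 4.3 The perfectly matchable subgraph polytope

Balas and Pulleyblank [4] show that, for a bipartite graph, the convex hull of the node sets of perfectly matchable subgraphs is $C\cap[0,1]^{m+n}$. Bipartite graphs that satisfy A1 are called *convex*.

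**Corollary 10** *Among convex bipartite graphs with $|I|=m$ and $|J|=n$, the largest number of inequalities needed in a formulation of the perfectly matchable subgraph polytope is $\Theta(n+m\,\alpha(\lceil m/n\rceil,n))$.*

**Proof.** For the upper bound, add $x\le1$ and $y\le1$ to (4). For the lower bound, note that the polytope lies in $C$ and contains $0$ and all the points $p^{ij}$. The proof of Lemma 5 therefore applies to it, and the rest of Section 3 uses only the conclusions of that lemma. ∎

## 5 Conclusion

For interval windows of depth at most $d$, the smallest exact linear replacement for the transportation constraints has worst-case size $\Theta(n+m\,\alpha(\lceil m/n\rceil,d))$. Extraordinary overlap thus costs much less than the quadratic description suggests, but no choice of auxiliary variables gives linear size for all instances.

The lower bound concerns formulations of $C$ itself. It does not exclude smaller models that exploit a particular set $P$ or the integrality of variables. We have not optimized the constants or tested the reformulation computationally. We also leave open whether network formulations are within a constant factor of optimal for each individual instance satisfying A1.
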